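\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\rf}{\mathbf{r}}

\begin{document}

\title{Recovering the Normal Component of a Vector Field\\ from a Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perrault-Joncas and Meil\u{a} model a directed graph as a sample from a $d$-dimensional manifold in $\RR^D$ that carries a vector field. They recover the tangential part of the field and set the normal part aside as unidentifiable. We ask how much of the normal part the graph retains when their kernel is built from a single vector field. With exact weights it retains all of it, unless the manifold lies on a quadric. With random edge directions and bandwidth $\epsilon$, we show that the field can be estimated consistently from $n$ nodes if and only if $n^2\epsilon^{d/2+m}\to\infty$, where $m$ is an odd integer that we call the visibility order of the manifold. Closed hypersurfaces without flat parts have $m=3$, except for plane ovals other than ellipses, which have $m=5$. On a generic manifold of any codimension, $m$ is the least odd integer for which there are more than $D$ monomials of odd degree at most $m$ in $d$ variables, provided this count never equals $D$. Thus the exponent of the sample size grows like $D^{1/d}$. A convex program attains the threshold.
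\end{abstract}

\section{Motivation}

Continuous limits of graph operators explain what an embedding algorithm can learn about the process that generated a graph. For undirected graphs, they lead to the manifold and the sampling density \cite{CL}. For directed graphs, Perrault-Joncas and Meil\u{a} \cite{PM} added a vector field on the manifold $\M\subset\RR^D$, which makes an affinity larger in one direction than in the other.

Their model has an unusual feature. The field acts through its inner product with the \emph{chord} $y-x$, so it need not be tangent to $\M$. Their algorithm returns the tangential part, and they list the normal part among the unidentifiable components of the model. It is indeed absent from the limiting diffusion. However, chords are not tangent vectors, and a graph contains more than its limiting diffusion. This raises the question studied here: \emph{which vector fields are invisible in the graph, and how large must the graph be before all the others can be seen?}

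If all chords are observed exactly, the answer is essentially known in other fields. The invisible fields come from quadrics, as in the rigidity of bipartite frameworks \cite{Wh} and in the Joachimsthal integral of billiards \cite{AT}. A graph with small bandwidth contains only short chords. What matters then is the power of the chord length at which a field first appears, because this power sets the size of the signal relative to the noise. The present paper determines that power and shows that it governs the sample size.

Section~\ref{sec:model} defines the problem. Section~\ref{sec:order} states the geometric results, of which Theorem~\ref{thm:generic} is the main one. Section~\ref{sec:recovery} gives the recovery algorithm and the matching lower bound. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} relates the results to earlier work. The proofs are in the Appendix.

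\section{Model and Problem Definition}\label{sec:model}

Let $\M\subset\RR^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge1$. We assume that
\begin{equation}\tag{A}\label{eq:A}
\text{every affine hyperplane meets $\M$ in a set of volume zero.}
\end{equation}
This excludes flat parts, on which a normal field would be orthogonal to all short chords. Every analytic $\M$ that is not contained in a hyperplane satisfies \eqref{eq:A}. The nodes $x_1,\dots,x_n$ are drawn independently from a continuous positive density $p$ on $\M$. Neither $\M$, $p$ nor the positions of the nodes are observed.

\subsection{Choice of Kernel}

Given a field $w:\M\to\RR^D$, put
\begin{equation}\label{eq:kernel}
k_\epsilon(x,y)=h_\epsilon(x,y)\Big(1+\tfrac12b_w(x,y)\Big),\qquad
b_w(x,y)=\big(w(x)+w(y)\big)\cdot(y-x).
\end{equation}
Here $h_\epsilon(x,y)=\epsilon^{-d/2}h(|y-x|^2/\epsilon)$ is a known function of the distance. We take $h$ positive and strictly decreasing on $[0,1)$, and zero on $[1,\infty)$. Throughout,
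\begin{equation}\label{eq:regime}
\delta=\sqrt\epsilon\to0,\qquad n\delta^d/\log n\to\infty .
\end{equation}
The edge set $\mathcal E$ consists of the pairs $i<j$ with $|x_i-x_j|<\delta$.

This is the kernel of \cite{PM} with $\rf(x,y)=w(x)+w(y)$, the form proposed there for representing a given field. The choice matters. If $\rf(x,y)$ is an arbitrary symmetric function of two points, its component orthogonal to $y-x$ can be changed freely without changing the graph. Our results do not extend to that larger class.

We consider two ways of observing the affinity matrix $A$.
\begin{enumerate}
\item \emph{Exact weights.} $A_{ij}=k_\epsilon(x_i,x_j)$.
\item \emph{Random directions.} Independently for each edge, the whole weight $2h_\epsilon(x_i,x_j)$ is given to $A_{ij}$ with probability $\frac12+\frac14b_w(x_i,x_j)$, and to $A_{ji}$ otherwise. Given the nodes, $A_{ij}$ has mean $k_\epsilon(x_i,x_j)$.
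\end{enumerate}

\subsection{From kernel to hidden fields}\label{sec:hidden}

If $q$ is a polynomial of degree at most two, the trapezoid rule is exact for its gradient, so $b_{\nabla q}(x,y)=2(q(y)-q(x))$. Hence no graph can detect the \emph{quadric fields}
\[
\Q=\{\nabla q|_\M:\ \deg q\le2,\ q|_\M=0\}.
\]
This space has finite dimension, and it is zero unless $\M$ lies on a quadric. In the homogeneous notation $Y(x)=(1,x)$, $W(x)=(-w(x)\cdot x,\,w(x))$, we have
\begin{equation}\label{eq:wedge}
b_w(x,y)=W(x)\cdot Y(y)-W(y)\cdot Y(x),\qquad W(x)\cdot Y(x)=0 .
\end{equation}
If $W=SY$ for a constant symmetric matrix $S$, then $q=\frac12Y\cdot SY$ vanishes on $\M$ and $w=\nabla q\in\Q$.

In a chart $x=f(s)$, $s\in\RR^d$, the derivatives $\partial_s^\alpha\partial_t^\beta b_w(s,t)$ on the diagonal $t=s$ are
\[
b^{\alpha\beta}[w]=\partial^\alpha W\cdot\partial^\beta Y-\partial^\beta W\cdot\partial^\alpha Y .
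\]
These are linear differential operators in $w$ with smooth coefficients. For continuous $w$ we read them as distributions. An identity between such operators that holds for smooth fields also holds for distributions, and we use this freely.

\begin{definition}
For odd $m\ge1$, let $\N_m$ be the space of continuous fields with $b^{\alpha\beta}[w]=0$ whenever $|\alpha|+|\beta|\le m$. We call these fields \emph{hidden to order $m$}, and we let $\N_{-1}$ consist of all continuous fields. The manifold has \emph{visibility order} $m$ if $\N_m=\Q$ and $\N_{m-2}\setminus\Q$ contains a smooth field.
\end{definition}

By the chain rule, $\N_m$ does not depend on the charts. It is closed under uniform convergence and contains $\Q$. Since $b^{0,e_i}[w]=2w\cdot\partial_if$, the space $\N_1$ consists of the normal fields. In this language, \cite{PM} recovers $w$ modulo $\N_1$.

Many of the equations are redundant. Define
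\[
L_\alpha w(z)=\partial_u^\alpha\, b_w(z-u,z+u)\big|_{u=0}.
\]
Each $b^{\alpha\beta}$ is a combination of derivatives of the $L_\gamma$ with $|\gamma|\le|\alpha|+|\beta|$, and each $L_\gamma$ is a combination of the $b^{\alpha\beta}$ with $\alpha+\beta=\gamma$. Also $L_\gamma=0$ for even $|\gamma|$, because $b_w$ is antisymmetric. Thus $\N_m$ is defined by
\[
E_d(m)=\sum_{j\le m,\ j\text{ odd}}\binom{d+j-1}{d-1}
\]
equations in $D$ unknown functions, and
\begin{equation}\label{eq:small}
\text{a smooth $w$ lies in }\N_m\iff b_w(x,y)=O(|x-y|^{m+2}).
\end{equation}

\section{The Visibility Order}\label{sec:order}

Our first result is that finitely many orders reveal everything that can be revealed. Say that $\M$ has \emph{type $k$} if at each point the derivatives $\partial^\beta f$, $1\le|\beta|\le k$, span $\RR^D$. By compactness, an analytic $\M$ not contained in a hyperplane has type $k$ for some $k$.

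\begin{theorem}\label{thm:type}
If $\M$ has type $k$, then $\N_{2k+1}=\Q$.
\end{theorem}

For most manifolds this bound is not sharp. We call a property \emph{generic} if it holds for a residual, hence dense, subset of the $C^\infty$ embeddings of a given manifold in $\RR^D$.

\begin{theorem}\label{thm:generic}
Let $m$ be odd.
\begin{enumerate}
\item[(a)] If $E_d(m)<D$, then for every $\M$, every nonempty open subset of $\M$ supports a nonzero smooth field in $\N_m$.
\item[(b)] If $E_d(m)>D$, then a generic $\M$ satisfies \eqref{eq:A} and has $\N_m=\{0\}$. Moreover, near almost every point, every field $w$ equals a fixed linear differential operator applied to $(L_\alpha w)_{|\alpha|\le m}$.
\end{enumerate}
\end{theorem}

The fields in (a) span a space of infinite dimension, so they are not all in $\Q$. We obtain the following.

\begin{corollary}\label{cor:generic}
Let $m_*$ be the least odd integer with $E_d(m_*)\ge D$. No $d$-dimensional manifold in $\RR^D$ has visibility order less than $m_*$. If $E_d(m_*)\ne D$, a generic one has visibility order exactly $m_*$. For fixed $d$ and $D\to\infty$, we have $m_*\sim(2\,d!\,D)^{1/d}$.
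\end{corollary}

Part (b) does not follow from having more equations than unknowns. For instance, if the single constraint $W\cdot Y=0$ is dropped from \eqref{eq:wedge}, the equations of all orders have the solutions $W=SY$ on every manifold. The proof supposes that a hidden field survives all perturbations of the embedding. It then shows that each perturbation would be determined by its Cauchy data on a hypersurface, which is impossible.

When $E_d(m_*)=D$, the theorem gives $\N_{m_*+2}=\{0\}$ generically and does not decide $\N_{m_*}$. No formula in $d$ and $D$ can cover all these cases, as plane curves will now show.

\subsection{Hypersurfaces}

In codimension one, no genericity is needed. Let $\nu$ be the unit normal. An \emph{oval} is a closed embedded plane curve whose curvature $\kappa$ never vanishes.

\begin{theorem}\label{thm:hyper}
Let $D=d+1$, and assume \eqref{eq:A}. Then $\M$ has visibility order $3$, unless it is an oval that is not an ellipse. Such an oval has visibility order $5$, and its space $\N_3$ is spanned by $|\kappa|^{-1/3}\nu$.
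\end{theorem}

Here $\Q$ has dimension one for an ellipsoid and is zero otherwise, since ellipsoids are the only closed hypersurfaces contained in quadrics.

\section{The recovery algorithm}\label{sec:recovery}

In both observation models, $A+A^T$ gives the lengths of the edges. For each edge, and for $v\in(\RR^D)^n$, define
\[
\sigma_{ij}=2\,\frac{A_{ij}-A_{ji}}{A_{ij}+A_{ji}},\qquad
(Bv)_{ij}=(v_i+v_j)\cdot(x_j-x_i).
\]
We apply $B$ to a field by restricting the field to the nodes. With exact weights, $\sigma=Bw$. With random directions, $\sigma_{ij}=\pm2$, and $\sigma$ has conditional mean $Bw$.

\begin{proposition}\label{prop:exact}
Assume \eqref{eq:A} and \eqref{eq:regime}. With probability tending to one, the edge lengths determine the nodes up to an isometry of $\RR^D$, and $\ker B$ consists of the restrictions of the fields in $\Q$.
\end{proposition}

Thus exact weights determine every $w(x_i)$, normal part included, when $\M$ lies on no quadric. The isometry moves the nodes and the field together. From now on we express estimates in the frame in which the reconstructed nodes coincide with the true ones.

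With random directions, the small singular values of $B$ amplify the noise. Algorithm~\ref{alg} therefore applies a regularized inverse of $B$ to the residual, and makes the result small in the weak norm
\[
\|v\|_*^2=n^{-2}\sum_{i,j}e^{-|x_i-x_j|^2}\,v_i\cdot v_j .
\]
It estimates neither tangent spaces, curvature nor density.

\begin{algorithm}[ht]
\caption{Recovery of the full vector field}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Affinity matrix $A$, kernel $h_\epsilon$, dimensions $d$ and $D$, odd order $m$
\STATE 1. Compute the edge lengths from $A+A^T$, and compute $\sigma$.
\STATE 2. For each $i$, embed the nodes within distance $\delta/2$ of node $i$ in $\RR^D$ by classical multidimensional scaling. Align these patches on their overlaps to obtain $x_1,\dots,x_n$.
\STATE 3. $\lambda\leftarrow\epsilon^{d/4+m/2}$, \quad $T\leftarrow(B^TB+\lambda I)^{-1}B^T$
\STATE 4. Minimize $\|T(\sigma-Bv)\|_*$ subject to $|v_i|\le1$ and $|v_i-v_j|\le|x_i-x_j|$ for all $i,j$.
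\STATE 5. Return a $1$-Lipschitz extension $\hat w:\RR^D\to\RR^D$ of a minimizer.
\end{algorithmic}
\end{algorithm}

Step 4 is a convex program, and the extension in step 5 exists by Kirszbraun's theorem. Let $\mathcal W$ be the class of $1$-Lipschitz fields on $\M$ with $|w|\le1$. Given a closed space $\mathcal F$ of continuous fields, call an estimator \emph{consistent modulo $\mathcal F$} if, for every $\eta>0$,
\[
\sup_{w\in\mathcal W}\ \mathbb P_w\Big(\inf_{v\in\mathcal F}\ \sup_\M|\hat w-w-v|>\eta\Big)\longrightarrow0 .
\]

\begin{theorem}\label{thm:stat}
Consider random directions, assume \eqref{eq:A} and \eqref{eq:regime}, and let $m$ be odd.
\begin{enumerate}
\item[(a)] If $n^2\epsilon^{d/2+m}\to\infty$, then Algorithm~\ref{alg} is consistent modulo $\N_m$.
\item[(b)] If $n^2\epsilon^{d/2+m}\not\to\infty$ and $\N_{m-2}\setminus\mathcal F$ contains a smooth field, then no estimator is consistent modulo $\mathcal F$. This holds even if $\M$, $p$ and the nodes are known.
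\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:stat}
Under the same assumptions, let $\M$ have visibility order $m$. Then $w$ can be estimated consistently modulo $\Q$ if and only if $n^2\epsilon^{d/2+m}\to\infty$.
\end{corollary}

The quantity in the threshold is the number of edges, $n^2\epsilon^{d/2}$, times the squared signal per edge, $\epsilon^m$. There is no logarithmic loss. Also, $w$ only needs to be Lipschitz, although the signal appears at order $m$.

\section{Examples}\label{sec:examples}

We apply the theorems first to two shapes used in the experiments of \cite{PM}. No simulations are reported here.

On a smooth dumbbell curve satisfying \eqref{eq:A}, the curvature changes sign. The visibility order is $3$ and $\Q=\{0\}$, so the whole field is recoverable exactly when $n\gg\epsilon^{-7/4}$. An oval that is not an ellipse is harder: it requires $n\gg\epsilon^{-11/4}$, and the extra nodes serve to determine one number, the coefficient of $|\kappa|^{-1/3}\nu$.

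On the sphere in $\RR^3$, the space $\Q$ is spanned by $\nu$. The normal component is recoverable up to an additive constant exactly when $n\gg\epsilon^{-2}$. On a torus of revolution the threshold is the same and no constant is lost.

Table~\ref{tab} lists some generic orders. A generic surface in $\RR^{100}$ has order $19$, since $E_2(17)=90$ and $E_2(19)=110$. Its whole field requires $n\gg\epsilon^{-10}$, while \eqref{eq:regime} alone suffices for the tangential part.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
 & order $3$ & order $5$ & order $7$\\ \hline
$d=2$ & $3\le D\le5$ & $7\le D\le11$ & $13\le D\le19$\\
$d=3$ & $4\le D\le12$ & $14\le D\le33$ & $35\le D\le69$\\
$d=4$ & $5\le D\le23$ & $25\le D\le79$ & $81\le D\le199$
\end{tabular}
\caption{Visibility order of a generic $d$-dimensional manifold in $\RR^D$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

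Other continuous limits for asymmetric kernels are obtained by Ting, Huang and Jordan \cite{THJ}, Berry and Sauer \cite{BS}, and Yuan, Calder and Osting \cite{YCO}. Recently, Debaussart-Joniec, Blanchard and Kalogeratos \cite{DBK} proved consistency for kernels built from a Finsler distance. In these works, as in \cite{PM}, the direction of the edges appears in the limit as a tangential drift. This corresponds to the first level, $m=1$, of our sequence of spaces. The higher levels behave differently, since their exponents depend on the ambient dimension.

The role of quadrics is not our discovery. The equations $Bv=0$ say that the velocities $v$ and $-v$, placed on two copies of the nodes, form an infinitesimal motion of a bipartite framework. Whiteley \cite{Wh}, building on Bolker and Roth \cite{BR}, described the motions of complete bipartite frameworks by quadrics. Proposition~\ref{prop:exact} applies that idea to overlapping cliques.

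The closest earlier work is by Arnold and Tabachnikov \cite{AT}. They prove that a closed strictly convex hypersurface is an ellipsoid if it carries a nowhere vanishing normal field with $b_w=0$ on all pairs of points. For convex plane curves they use only the cubic and quintic terms, so the case of ovals in Theorem~\ref{thm:hyper} is essentially theirs. For $d\ge2$, the local step of that theorem is a form of the Maschke--Pick--Berwald theorem \cite{NS}, and the conserved quantity in its proof is Joachimsthal's. What we add for hypersurfaces is the passage to continuous fields and to arbitrary curvature. To our knowledge, the results in general codimension and the statistical thresholds are new.

The count of coefficients in Theorem~\ref{thm:generic}(a) is Gromov's device for underdetermined operators \cite[\S2.3.8]{Gr}. He also shows that generic overdetermined operators have differential left inverses. Our operators form a special family, determined by the $D$ coordinate functions, so part (b) needs its own argument. Its first step, differentiating a kernel of constant rank, is the familiar one from Terracini's lemma. The weights in Lemma~\ref{lem:limit} are those of local polynomial regression \cite{St}.

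Three matters are not settled here. When $E_d(m_*)=D$, which includes all curves, we locate the generic threshold only between the exponents for $m_*$ and $m_*+2$, except in the plane. We find the threshold for consistency, but not the rate of convergence above it. Finally, the algorithm uses exact edge lengths, and we have not analyzed noise in the symmetric part of $A$.

\appendix

\section{Proof of Theorem \ref{thm:type}}\label{app:type}

Let $w\in\N_{2k+1}$. On a small connected chart, choose $\beta_0,\dots,\beta_D$ of length at most $k$ such that the vectors $\partial^{\beta_j}Y$ form a basis of $\RR^{D+1}$ at each point. Define a matrix $S$ of distributions by $S\,\partial^{\beta_j}Y=\partial^{\beta_j}W$. The equations $b^{\beta_i\beta_j}[w]=0$ say that $S$ is symmetric. For $|\alpha|\le k+1$, the equation $b^{\alpha\beta_j}[w]=0$ gives
\[
\partial^\alpha W\cdot\partial^{\beta_j}Y=\partial^{\beta_j}W\cdot\partial^\alpha Y=S\partial^\alpha Y\cdot\partial^{\beta_j}Y .
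\]
Therefore
\begin{equation}\label{eq:S}
\partial^\alpha W=S\,\partial^\alpha Y .
\end{equation}
Differentiate \eqref{eq:S} for $\alpha=\beta_j$, and compare with \eqref{eq:S} for $\alpha=\beta_j+e_i$. This gives $(\partial_iS)\partial^{\beta_j}Y=0$ for all $i$ and $j$, so $S$ is constant and $W=SY$. The values of $Y$ on any open set span $\RR^{D+1}$, so the matrices of overlapping charts agree. Since $\M$ is connected, $w\in\Q$. \qed

\section{Proof of Theorem \ref{thm:generic}}

\subsection*{Part (a)}

Work in a chart inside the given open set. Let $L$ be the system $(L_\alpha)$, with $|\alpha|\le m$ odd. We look for a solution of the form
\[
w=\sum_{|\gamma|\le N}\partial^\gamma(c_\gamma\phi),
\]
where the $c_\gamma$ take values in $\RR^D$ and $\phi$ is a scalar function. Moving coefficients to the right of derivatives, write $L\circ\partial^\gamma=\sum_{|\mu|\le N+m}\partial^\mu\circ l_{\mu\gamma}$, with smooth $E_d(m)\times D$ matrices $l_{\mu\gamma}$. Then $Lw=0$ for every $\phi$ provided that $\sum_\gamma l_{\mu\gamma}c_\gamma=0$ for all $\mu$.

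At each point these are $E_d(m)\binom{N+m+d}{d}$ linear equations in $D\binom{N+d}{d}$ unknowns. For large $N$ there are more unknowns than equations. Near a point where the rank is largest, the rank is constant, so there is a smooth nonzero solution $(c_\gamma)$. The operator $\phi\mapsto w$ is then nonzero, as its terms of highest order show. Some compactly supported $\phi$ therefore gives $w\ne0$, and we extend $w$ by zero. \qed

\subsection*{A normal form}

Put $\ell=(m+1)/2$. Write multi-indices as $(a,\gamma)\in\mathbb N\times\mathbb N^{d-1}$, write $\partial'=(\partial_2,\dots,\partial_d)$, and set
\[
\Lambda=\{(a,\gamma):\ 2a+|\gamma|\le m\}.
\]
Send $(a,\gamma)$ to whichever of $(2a,\gamma)$ and $(2a+1,\gamma)$ has odd length. This is a bijection onto the multi-indices of odd length at most $m$, so $|\Lambda|=E_d(m)$. For a function $F(s,t)$, let $F^{\alpha\beta}=\partial_s^\alpha\partial_t^\beta F|_{t=s}$.

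\begin{lemma}\label{lem:normal}
Let $\Phi(s,t)\in\RR^q$ be smooth near $(0,0)$, and suppose that the vectors $\partial_t^\beta\Phi(0,0)$, $\beta\in\Lambda$, span $\RR^q$. For smooth $Z(s)\in\RR^q$, put $F(s,t)=Z(s)\cdot\Phi(s,t)$ and $G(s,t)=F(s,t)-F(t,s)$. Then near $0$,
\begin{equation}\label{eq:normal}
\partial_1^\ell Z=PZ+\sum_{|\alpha|+|\beta|\le m}R_{\alpha\beta}\,G^{\alpha\beta}.
\end{equation}
Here $P$ and $R_{\alpha\beta}$ are linear differential operators of order at most $2m$, with smooth coefficients independent of $Z$. Every term of $P$ has fewer than $\ell$ derivatives in $s_1$.
\end{lemma}

\begin{proof}
Call an expression \emph{reduced} if it has the form of the right side of \eqref{eq:normal}, ignoring the bound $2m$ for now. Reduced expressions remain reduced under $\partial'$ and under multiplication by smooth functions. Let $\Phi_\beta=\partial_t^\beta\Phi|_{t=s}$. These vectors span $\RR^q$ near $0$, so it suffices to show that $\partial_1^\ell Z\cdot\Phi_\beta$ is reduced for each $\beta=(a,\gamma)\in\Lambda$. Note that $a\le\ell-1$.

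We have $G^{\alpha\beta}=F^{\alpha\beta}-F^{\beta\alpha}$. The expression $F^{\alpha\beta}$ differentiates $Z$ at most $\alpha_1$ times in $s_1$. For $\alpha=(j,0)$, it equals $\partial_1^jZ\cdot\Phi_\beta$ plus terms in $\partial_1^iZ$ with $i<j$.

\emph{Case 1: $2a+|\gamma|<m$.} Take $\alpha=(a+1,0)$, so that $|\alpha|+|\beta|\le m$. Apply $\partial_1^{\ell-a-1}$ to $F^{\alpha\beta}=G^{\alpha\beta}+F^{\beta\alpha}$. The left side becomes $\partial_1^\ell Z\cdot\Phi_\beta$ plus reduced terms, and the right side is reduced.

\emph{Case 2: $2a+|\gamma|=m$.} Now $|\gamma|$ is odd. Take $\alpha=(a,0)$. Write $\partial_{s'}=(\partial_{s'}+\partial_{t'})-\partial_{t'}$, where the first summand is the derivative $\partial'$ along the diagonal. This gives
\[
F^{\beta\alpha}=\sum_{\eta\le\gamma}(-1)^{|\eta|}\binom\gamma\eta(\partial')^{\gamma-\eta}F^{\alpha,(a,\eta)} .
\]
The term $\eta=\gamma$ is $-F^{\alpha\beta}$, so
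\[
2F^{\alpha\beta}=G^{\alpha\beta}+\sum_{\eta\le\gamma,\ \eta\ne\gamma}(-1)^{|\eta|}\binom\gamma\eta(\partial')^{\gamma-\eta}F^{\alpha,(a,\eta)} .
\]
Apply $\partial_1^{\ell-a}$. Each $\partial_1^{\ell-a}F^{\alpha,(a,\eta)}$ equals $\partial_1^\ell Z\cdot\Phi_{(a,\eta)}$ plus reduced terms. For $\eta\ne\gamma$ it is reduced by Case 1. Hence $\partial_1^\ell Z\cdot\Phi_\beta$ is reduced.

All operators produced in the two cases have order at most $\ell+|\gamma|\le2m$.
\end{proof}

Give a multi-index the weight $\langle\mu\rangle=(2m+1)\mu_1+\mu_2+\dots+\mu_d$.

\begin{lemma}\label{lem:count}
In the setting of Lemma~\ref{lem:normal}, fix $K\ge1$. Consider the $Z$ for which $\partial^\mu G^{\alpha\beta}(0)=0$ whenever $|\mu|\le K+2m$ and $|\alpha|+|\beta|\le m$. Their jets $(\partial^\mu Z(0))_{\langle\mu\rangle\le K}$ form a space of dimension at most $q\ell(K+1)^{d-1}$.
\end{lemma}

\begin{proof}
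Every derivative in $P$ has smaller weight than $\partial_1^\ell$. If $\langle\mu\rangle\le K$ and $\mu_1\ge\ell$, apply $\partial^{\mu-\ell e_1}$ to \eqref{eq:normal} and evaluate at $0$. The terms in $G$ vanish, so $\partial^\mu Z(0)$ is a fixed linear combination of derivatives of smaller weight. By induction on the weight, the jet is determined by its entries with $\mu_1<\ell$.
\end{proof}

\subsection*{Part (b)}

\emph{Step 1: a finite-dimensional problem.} The number of $\mu$ with $\langle\mu\rangle\le K$ grows like $K^d$. Fix $K$ such that
\begin{equation}\label{eq:K}
\#\{\mu:\langle\mu\rangle\le K\}>(D+1)\,\ell\,(K+1)^{d-1}.
\end{equation}
Let $N=K+3m$, and let $\mathcal J$ be the space of polynomial maps $\RR^d\to\RR^D$ of degree at most $N$. Given $w$ and $f$, form $b(s,t)=(w(s)+w(t))\cdot(f(t)-f(s))$ and put
\[
\mathbf b(w,f)=\big(\partial^\mu b^{\alpha\beta}(0)\big)_{|\mu|\le K+2m,\ |\alpha|+|\beta|\le m}.
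\]
This depends only on the Taylor polynomials of degree $N$, and is a bilinear map on $\mathcal J\times\mathcal J$. Let $\mathcal G$ be the set of $f\in\mathcal J$ such that
\begin{enumerate}
\item[(i)] the linear map $\mathbf b(\cdot,f)$ has the largest rank attained on $\mathcal J$;
\item[(ii)] the vectors $\partial^\beta f(0)$, $\beta\in\Lambda\setminus\{0\}$, span $\RR^D$.
\end{enumerate}
Condition (ii) can be met because $|\Lambda|-1\ge D$. Hence the complement of $\mathcal G$ is a proper algebraic subset of $\mathcal J$.

\emph{Step 2: if $f\in\mathcal G$ and $\mathbf b(w,f)=0$, then $w(0)=0$.} We first claim that $\mathbf b(w,\dot f)$ lies in the range of $\mathbf b(\cdot,f)$ for every $\dot f\in\mathcal J$. If not, choose $w_j$ such that the $\mathbf b(w_j,f)$ are a basis of this range. For small $\tau\ne0$, the vectors $\mathbf b(w_j,f+\tau\dot f)$ and $\tau^{-1}\mathbf b(w,f+\tau\dot f)=\mathbf b(w,\dot f)$ are then independent. This contradicts (i).

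Suppose that $w(0)\ne0$, and put $g(s)=w(s)\cdot w(0)$, so that $g(0)\ne0$. Let $\phi$ be any scalar polynomial of degree at most $N$. The claim, with $\dot f=\phi\,w(0)$, provides $\dot w\in\mathcal J$ such that
\begin{equation}\label{eq:var}
\mathbf b(\dot w,f)+\mathbf b(w,\phi\,w(0))=0 .
\end{equation}
Take $q=D+1$ and
\[
Z=(\dot w,\phi),\qquad \Phi(s,t)=\big(f(t)-f(s),\ -g(s)-g(t)\big).
\]
The function $\Phi$ does not depend on $\phi$. Since $\Phi(0,0)=(0,-2g(0))$, condition (ii) shows that $\Phi$ satisfies the hypothesis of Lemma~\ref{lem:normal}. The function $G$ of that lemma is
\[
G(s,t)=(\dot w(s)+\dot w(t))\cdot(f(t)-f(s))+(g(s)+g(t))(\phi(t)-\phi(s)),
\]
so \eqref{eq:var} is exactly the vanishing condition of Lemma~\ref{lem:count}. The jets $(\partial^\mu\phi(0))_{\langle\mu\rangle\le K}$ therefore lie in a space of dimension at most $(D+1)\ell(K+1)^{d-1}$. As $\phi$ is arbitrary, this contradicts \eqref{eq:K}.

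\emph{Step 3: return to the manifold.} By Step 2, for $f\in\mathcal G$ and all $w\in\mathcal J$ we have $w(0)=C(f)\,\mathbf b(w,f)$. Here $C(f)$ is the pseudoinverse of $\mathbf b(\cdot,f)$ followed by evaluation at $0$. It is smooth on $\mathcal G$, because the rank is constant there.

Fix a finite atlas of the abstract manifold. Call a point of a chart \emph{good} if the Taylor polynomial of the embedding at that point lies in $\mathcal G$. The good points form an open set. On it, the formula above expresses $w$ as a differential operator applied to the $b^{\alpha\beta}[w]$, or equivalently to the $L_\alpha w$. In particular, every $w\in\N_m$ vanishes at the good points.

The complement of $\mathcal G$ is a finite union of submanifolds of positive codimension. Thom's transversality theorem states that the smooth maps whose $N$-jet is transverse to a given submanifold of the jet bundle form a residual set \cite[Ch.~II, Theorem~4.9]{GG}. For a generic embedding, the points that are not good thus lie in finitely many submanifolds of positive codimension. Almost every point is good, and continuity gives $\N_m=\{0\}$.

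Finally, by (ii), a nonconstant affine function restricted to $\M$ cannot vanish to infinite order at a good point. The zeros of finite order of a smooth function have volume zero, since each is a regular zero of the function or of one of its derivatives. This proves \eqref{eq:A}. \qed

\section{Proof of Theorem \ref{thm:hyper}}

The smooth normal fields form an infinite-dimensional subspace of $\N_1$, so some of them lie outside $\Q$. We now determine $\N_3$.

Let $w=\varphi\nu$ be smooth, and let $c$ be a geodesic. Then $c''=\kappa\nu$, where $\kappa=\II(c',c')$ and $\II$ is the second fundamental form. The coefficient of $t^3$ in $b_w(c(-t),c(t))$ is $2w''\cdot c'+\frac23w\cdot c'''$. We have $w'\cdot c''=\varphi'\kappa$ and $w\cdot c'''=\varphi\kappa'$. Differentiating $w\cdot c'=0$ twice gives $w''\cdot c'=-2\varphi'\kappa-\varphi\kappa'$. The coefficient is therefore $-\frac43(3\varphi'\kappa+\varphi\kappa')$.

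By the chain rule, this coefficient is a smooth combination of the $b^{\alpha\beta}[w]$ with $|\alpha|+|\beta|\le3$. Hence every $w=\varphi\nu\in\N_3$ satisfies, as a distribution,
\begin{equation}\label{eq:cubic}
3\,(X\varphi)\,\II(X,X)+\varphi\,(\nabla_X\II)(X,X)=0
\end{equation}
for all smooth tangent fields $X$.

Let $\Omega=\{\II\ne0\}$. This set is dense by \eqref{eq:A}, since a connected open set on which $\II=0$ lies in a hyperplane. Near a point of $\Omega$, choose a frame of fields $X$ with $\II(X,X)\ne0$. Then \eqref{eq:cubic} gives $d\varphi=\varphi\theta$ for a smooth form $\theta$, so $\varphi$ is smooth on $\Omega$. Along any geodesic, $\varphi^3\II(c',c')$ is continuous, and by \eqref{eq:cubic} it is locally constant wherever it is nonzero. Consequently,
\begin{equation}\label{eq:joach}
\varphi^3\,\II(c',c')\ \text{ is constant along every geodesic.}
\end{equation}

\emph{Curves.} If $\kappa$ has a zero, \eqref{eq:joach} gives $\varphi=0$ on $\Omega$, so $\N_3=\{0\}$. For an oval, $\varphi$ must be a multiple of $|\kappa|^{-1/3}$. The computation above, in the arc length chart, shows that this field does lie in $\N_3$. On an ellipse, $\Q$ is a nonzero subspace of $\N_3$, so the two are equal. On any other oval, $\Q=\{0\}$, and $\N_5=\Q$ by Theorem~\ref{thm:type} with $k=2$.

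\emph{Dimension $d\ge2$.} At a point farthest from the origin, $\II$ is definite. Let $U$ be a component of the open set where it is definite. On $U$ the field is smooth, so \eqref{eq:small} gives $b^{\alpha\beta}[w]=0$ for $|\alpha|+|\beta|\le4$. The construction of Appendix~\ref{app:type}, with $k=2$, yields a unique smooth symmetric matrix $S$ on $U$ that satisfies \eqref{eq:S} for $|\alpha|\le2$.

Differentiating the equations with $|\alpha|\le1$ shows that $\partial_iS$ annihilates $Y$ and all $\partial_jY$. These vectors span the orthogonal complement of $\bar\nu=(-\nu\cdot x,\nu)$, so $\partial_iS=c_i\bar\nu\bar\nu^T$ for some functions $c_i$. Differentiating the equations with $|\alpha|=2$ gives
\[
\partial_i\partial_j\partial_lW-S\,\partial_i\partial_j\partial_lY=c_i\,\II_{jl}\,\bar\nu .
\]
Hence $c_i\II_{jl}=c_j\II_{il}$. The rows of $\II$ are independent and $d\ge2$, so all $c_i$ vanish. Thus $S$ is constant on $U$.

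Let $e_1,\dots,e_d$ be an orthonormal tangent frame. The basis $Y,(0,e_1),\dots,(0,e_d),(0,\nu)$ has determinant $\pm1$. In this basis, the bilinear form $S$ has first row $(0,\dots,0,\varphi)$ and middle block $-\varphi\,\II$. Therefore
\[
|\det S|=|\varphi|^{d+2}\,|\det\II|\qquad\text{on }U .
\]
If $\det S\ne0$, continuity shows that $\II$ is nondegenerate, hence definite, on the closure of $U$. Then $U=\M$ and $w\in\Q$.

If $\det S=0$, then $\varphi=0$ on $U$. For any $x\in\M$, the vectors $X\in T_x\M$ with $\exp_xX\in U$ form a nonempty open set. On this set $\varphi(x)^3\II(X,X)=0$ by \eqref{eq:joach}, so $\varphi(x)^3\II_x=0$. Thus $\varphi$ vanishes on $\Omega$, and $w=0$. \qed

\section{Proofs of Proposition \ref{prop:exact} and Theorem \ref{thm:stat}}

\subsection*{Properties of the sample}

Fix a finite atlas in which each chart is relatively compact in a larger one. In a given chart, let $s_i$ be the coordinates of the nodes and $\tilde p$ the sampling density with respect to Lebesgue measure. Let $\tau=c\delta$, with the constant $c$ so small that points at coordinate distance at most $4\tau$ are at distance less than $\delta$ in $\RR^D$. Let $\chi\ge0$ be smooth, supported in the unit ball of $\RR^d$, with integral one. Let $\pi(u)$ be the vector of monomials of degree at most $m$. With $u_i=(s_i-s)/\tau$, put
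\[
H_n(s)=\frac1{n\tau^d}\sum_i\chi(u_i)\pi(u_i)\pi(u_i)^T,\qquad H=\int\chi\,\pi\pi^T .
\]
The matrix $H$ is positive definite. Under \eqref{eq:regime}, the following hold in probability.
\begin{enumerate}
\item[(S1)] The empirical measure of the nodes converges weakly to the sampling distribution.
\item[(S2)] $|\mathcal E|\le Cn^2\delta^d$, and every open ball of radius $\delta/8$ centered on $\M$ contains at least $D+1$ nodes.
\item[(S3)] $H_n(s)\to\tilde p(s)H$ uniformly on each chart.
\end{enumerate}
Property (S1) is the law of large numbers. In (S3), the entries are averages of independent terms with bound and variance $O(\delta^{-d})$, and they are $O(\delta^{-d-1})$-Lipschitz in $s$. Bernstein's inequality on a grid of size polynomial in $n$ gives the claim. The same inequality, applied to the numbers of nodes in balls around a $\delta/16$-net, gives (S2).

\subsection*{Proof of Proposition \ref{prop:exact}}

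By \eqref{eq:A}, almost surely any $D+1$ nodes are affinely independent. Assume (S2). The nodes at distance less than $\delta/2$ from $x_i$ form a clique $C_i$. Call $i$ and $j$ \emph{close} if $|x_i-x_j|<\delta/4$. The balls of radius $\delta/8$ around the nodes cover the connected set $\M$, so the graph of close pairs is connected. For a close pair, $C_i\cap C_j$ contains $D+1$ affinely independent nodes. The edge lengths determine each clique up to an isometry, and these overlaps determine their relative positions.

Now let $Bv=0$, and put $V_j=(-v_j\cdot x_j,v_j)$ and $Y_j=Y(x_j)$. On a clique, $V_j\cdot Y_l=V_l\cdot Y_j$ for all $j,l$. Choosing a basis among the $Y_j$, as in Appendix~\ref{app:type}, we get a unique symmetric $S$ with $V_j=SY_j$ on that clique. The overlaps show that $S$ is the same for all cliques. So $v_j=\nabla q(x_j)$, where $q=\frac12Y\cdot SY$ vanishes at every node.

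The restrictions to $\M$ of polynomials of degree at most two form a space of finite dimension. By the law of large numbers, the empirical Gram matrix of a basis is nonsingular with probability tending to one. In that event $q|_\M=0$. The reverse inclusion was shown in Section~\ref{sec:hidden}. \qed

\subsection*{From the graph to the manifold}

The next lemma requires no smoothness of the vectors attached to the nodes. This is possible because each term of \eqref{eq:wedge} is a product of a function of $x$ and a function of $y$.

\begin{lemma}\label{lem:limit}
Take a deterministic sequence of samples satisfying (S1)--(S3), and vectors $\rho=\rho^{(n)}\in(\RR^D)^n$ with
\[
|\rho|^2=O(n),\qquad |B\rho|^2=o(n^2\delta^{d+2m}).
\]
Suppose that there is a continuous field $v$ with $n^{-1}\sum_i\psi(x_i)\rho_i\to\int_\M\psi v\,p$ for every continuous $\psi$. Then $v\in\N_m$.
\end{lemma}

\begin{proof}
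Work in one chart, and define the weights
\[
a_i(s)=\frac{\chi(u_i)}{n\tau^d}\,\pi(0)^TH_n(s)^{-1}\pi(u_i).
\]
They vanish unless $|s-s_i|\le\tau$. They reproduce polynomials of degree at most $m$, because $\sum_ia_i(s)\pi(u_i)=\pi(0)$. By (S3), $\sum_i|a_i(s)|\le C$ and $\int|a_i|\le C/n$. Put
\[
Y_n(s)=\sum_ia_i(s)Y(s_i),\qquad V_n(s)=\sum_ia_i(s)\,(-\rho_i\cdot x_i,\ \rho_i).
\]
Then $Y_n=Y+O(\delta^{m+1})$ uniformly, and $V_n$ is bounded in $L^1$.

Let $\psi$ be a test function in the chart. Since $\pi(u)^T\pi(0)=1$, we have $\int\chi(u)\pi(0)^TH^{-1}\pi(u)\,du=1$. So (S3) gives $n\int\psi a_i=\psi(s_i)/\tilde p(s_i)+o(1)$, uniformly in $i$. It follows that $V_n\to V=(-v\cdot x,v)$ as distributions.

If $|s-t|\le2\tau$, any two distinct nodes with $a_i(s)a_j(t)\ne0$ are joined by an edge. By \eqref{eq:wedge},
\[
V_n(s)\cdot Y_n(t)-V_n(t)\cdot Y_n(s)=\sum_{i,j}a_i(s)a_j(t)\,(\rho_i+\rho_j)\cdot(x_j-x_i).
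\]
Replace $Y_n$ by $Y$ and integrate. Using Cauchy--Schwarz and (S2), we get
\begin{equation}\label{eq:L1}
\tau^{-d}\iint_{|s-t|\le2\tau}|V_n(s)\cdot Y(t)-V_n(t)\cdot Y(s)|\,ds\,dt
\le\frac{C\,|\mathcal E|^{1/2}|B\rho|}{n^2\delta^d}+C\delta^{m+1}=o(\delta^m).
\end{equation}
For small $u$, define
\[
I_n(u)=\int\psi(z)\big[V_n(z-u)\cdot Y(z+u)-V_n(z+u)\cdot Y(z-u)\big]dz=\int V_n(s)\cdot\Psi(s,u)\,ds,
\]
where $\Psi(s,u)=\psi(s+u)Y(s+2u)-\psi(s-u)Y(s-2u)$ is smooth and independent of $n$. Let $\chi_\tau(u)=\tau^{-d}\chi(u/\tau)$ and $|\alpha|\le m$. Integration by parts and \eqref{eq:L1} give
\[
\int\chi_\tau\,\partial^\alpha I_n\,du=o(\delta^{m-|\alpha|})\longrightarrow0 .
\]
On the other hand, $\int\chi_\tau(u)\partial_u^\alpha\Psi(s,u)\,du\to\partial_u^\alpha\Psi(s,0)$ uniformly in $s$. Since $V_n$ is bounded in $L^1$ and converges as a distribution, the same quantity tends to
\[
\int V(s)\cdot\partial_u^\alpha\Psi(s,0)\,ds=\langle L_\alpha v,\psi\rangle .
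\]
Thus $L_\alpha v=0$ for all $|\alpha|\le m$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:stat}}

\emph{Part (a).} Steps 3 and 4 of the algorithm commute with isometries. By Proposition~\ref{prop:exact}, we may therefore assume that step 2 returns the true nodes. The choice of $\lambda$ gives $n\lambda=(n^2\delta^{d+2m})^{1/2}$, so
\[
n\lambda\to\infty,\qquad n\lambda=o(n^2\delta^{d+2m}).
\]
Let $\xi=\sigma-Bw$. Given the nodes, its entries are independent and centered, with variance at most $4$. The singular values of $T$ have the form $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$, so the covariance of $T\xi$ is at most $\lambda^{-1}I$. The quadratic form $\|\cdot\|_*^2$ has trace $D/n$. Hence, uniformly in $w\in\mathcal W$,
\[
\mathbb E\|T\xi\|_*^2\le D/(n\lambda)\longrightarrow0 .
\]

Suppose that (a) fails. Then along a subsequence there are fields $w_n\in\mathcal W$ for which the uniform distance from $\hat w-w_n$ to $\N_m$ exceeds some $\eta>0$ with probability bounded below. We can choose one such outcome for each $n$ so that (S1)--(S3) hold and $\|T\xi\|_*\to0$. The rest of the argument is deterministic. By Arzel\`a--Ascoli, along a further subsequence $\hat w-w_n$ converges uniformly on $\M$ to a continuous field $v$. We show that $v\in\N_m$, which is a contradiction.

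Let $e$ be the restriction of $\hat w-w_n$ to the nodes, so that $|e|^2\le4n$. The true field is feasible in step 4, which gives
\[
\|TBe\|_*\le2\|T\xi\|_*\longrightarrow0 .
\]
Also $|TBe|\le|e|$. The vector measures that put mass $(TBe)_i/n$ at $x_i$ thus have bounded total variation. Any weak limit $\mu$ satisfies $\iint e^{-|x-y|^2}d\mu(x)\cdot d\mu(y)=0$. The Fourier transform of a Gaussian is positive, so $\mu=0$. These measures therefore tend weakly to zero.

Put $\rho=e-TBe=\lambda(B^TB+\lambda I)^{-1}e$. By the previous paragraph and (S1), we have $n^{-1}\sum_i\psi(x_i)\rho_i\to\int\psi v\,p$ for continuous $\psi$. The singular value decomposition of $B$ gives
\[
|\rho|^2\le4n,\qquad |B\rho|^2\le\tfrac\lambda4|e|^2\le n\lambda=o(n^2\delta^{d+2m}).
\]
Lemma~\ref{lem:limit} now shows that $v\in\N_m$.

\emph{Part (b).} Let $v\in\N_{m-2}\setminus\mathcal F$ be smooth. Then $|b_v(x,y)|\le C|x-y|^m$, by \eqref{eq:small} when $m\ge3$ and trivially when $m=1$. For small $t>0$, both $0$ and $tv$ lie in $\mathcal W$. The Kullback--Leibler divergence of a Bernoulli law with parameter $\frac12+\frac b4$ from the fair one is at most $b^2/4$. The joint laws of the nodes and of $A$ therefore satisfy
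\[
\mathrm{KL}(\mathbb P_{tv}\,\|\,\mathbb P_0)\le Ct^2\delta^{2m}\,\mathbb E|\mathcal E|\le C't^2n^2\delta^{d+2m}.
\]
Pass to a subsequence on which $n^2\delta^{d+2m}$ is bounded. By Pinsker's inequality, we can fix $t>0$ such that the total variation distance stays below $\frac12$. Since $\mathcal F$ is closed, $tv$ is at positive distance from $\mathcal F$. An estimator consistent modulo $\mathcal F$ would thus distinguish the two laws with error probabilities tending to zero, which is impossible. \qed

\end{document}
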